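# A gadget-free proof that the Quadratic Cycle Cover Problem is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Cycle Cover Problem (QCCP) asks for node-disjoint cycles of minimal cost that cover a complete directed graph, where costs are attached to triples of consecutive nodes. Its decision version is known to be NP-complete. We give a short proof by a reduction from 3-dimensional matching that uses no gadgets and no auxiliary nodes. The weights are zero or one and are defined by a single rule. A small modification covers symmetric weights. We also give an independent short proof that starts directly from SAT.

*Keywords:* Cycle cover, Quadratic Traveling Salesman Problem, NP-completeness, 3-dimensional matching

## 1. Introduction

A cycle cover of a directed graph is a set of cycles that contains every node exactly once. If costs are attached to arcs and cycles of length two are allowed, finding a cheapest cover is a linear assignment problem. In the *Quadratic Cycle Cover Problem* (QCCP), the cost of passing through a node depends jointly on its predecessor and its successor. The QCCP arises as a relaxation of the Quadratic Traveling Salesman Problem, which has applications in bioinformatics and robotics [6,9]. Fischer, Fischer, Jäger, Keilwagen, Molitor and Grosse [6, Theorem 4.1] proved that its decision version is NP-complete. This theorem is the subject of the present note.

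The proof in [6] starts from SAT. It builds a ring for each variable, encodes truth values by the direction of traversal, and lets the rings make detours through clause nodes. De Meijer and Sotirov [3] gave another proof, starting from the Quadratic Assignment Problem. For $n$ facilities they use $\Theta(n^3)$ nodes, arranged in cells and groups that are joined by two kinds of auxiliary nodes.

The theorem also follows from hardness results for more restricted problems. These include angular costs [1], reload costs [2,7], and 2-factors with forbidden transitions [5,11]. When cycles of length two are excluded, even covering a directed graph by cycles is NP-complete [8, Problem GT13]. Each such deduction leaves the work to the proof for the special case. For example, the reduction in [2] needs variable gadgets, clause gadgets and a third kind of gadget that absorbs unused nodes.

In this note we reduce from 3-dimensional matching, one of Karp's original problems [10]. The nodes are the elements of the matching instance, and the weights test membership in its list of triples. The proof uses only that distinct nodes of a cycle cover have distinct predecessors and distinct successors. In particular, the shape of the cycles never has to be controlled. To show that the saving does not depend on the choice of the starting problem, we add a second proof from SAT.

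Two ingredients have precedents. Representing the triples of a packing problem by triangles is classical, as in the reduction to Partition into Triangles in [8, Chapter 3], where each triple needs its own gadget. Storing input data in the transition costs of a node is done in [3] and, for a different routing problem, in [4]. We are not aware of an earlier appearance of the reductions below, although we have not examined the proofs in [1,5,7,11]. The hardness statements themselves are all known.

Section 2 fixes the notation and states the matching problem. Section 3 contains the proof and its variants, and Section 4 gives a summary. The reduction from SAT is in the Appendix.

## 2. Problem description

### 2.1. Notations

We follow [6]. Let $G$ be the complete directed graph on a node set $V$ with $|V|\ge 3$, and let $V^{(3)}$ be the set of ordered triples of distinct nodes. Weights are given by a function $c_q\colon V^{(3)}\to\mathbb{Q}$. As only triples of distinct nodes carry weights, cycles have at least three nodes (see Remark 3.3 for the other convention).

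For a cycle cover $K$, let $p(v)$ and $s(v)$ denote the predecessor and the successor of $v$ on its cycle. Both $p$ and $s$ are permutations of $V$. The cost of $K$ is

$$c_q(K):=\sum_{v\in V}c_q\big(p(v),v,s(v)\big).$$

The *decision problem of QCCP* asks, given $V$, $c_q$ and a bound $B\in\mathbb{Q}$, whether some cycle cover $K$ satisfies $c_q(K)\le B$. The weights are *symmetric* if $c_q(u,v,w)=c_q(w,v,u)$ for all $(u,v,w)\in V^{(3)}$.

### 2.2. Three-dimensional matching

An instance of *3-dimensional matching* (3DM) consists of pairwise disjoint sets $X,Y,Z$ of the same size $t\ge1$ and a set $M\subseteq X\times Y\times Z$. The question is whether $M$ contains a *perfect matching*, that is, $t$ triples no two of which agree in any coordinate. This problem is NP-complete [10], [8, Chapter 3]. We use no other result in Section 3.

## 3. Complexity results

### 3.1. Reduction from 3DM to QCCP

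**Theorem 3.1.** *The decision problem of QCCP is NP-complete, even if all weights are in $\{0,1\}$ and $B=0$.*

**Proof.** The problem is in NP, since the cost of a given cover can be computed in polynomial time. Given an instance of 3DM, let $V:=X\cup Y\cup Z$ and

$$c_q(u,v,w):=\begin{cases}1, & v\in Y\text{ and }(u,v,w)\notin M,\\ 0, & \text{otherwise.}\end{cases}\tag{1}$$

These $O(t^3)$ weights can be computed in polynomial time. By (1), a cycle cover has cost zero if and only if

$$\big(p(y),y,s(y)\big)\in M\quad\text{for all }y\in Y.\tag{2}$$

If $M$ contains a perfect matching, its triples $(x,y,z)$ give cycles $(x,y,z,x)$ that form a cover satisfying (2).

Conversely, let a cover satisfy (2). As $p$ and $s$ are injective, no two of the $t$ triples in (2) agree in any coordinate. Hence they form a perfect matching. □

Note that a cover of cost zero need not consist of triangles. A longer cycle such as $(x_1,y_1,z_1,x_2,y_2,z_2,x_1)$ simply supplies several triples of the matching. This is why no gadget is needed.

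**Remark 3.2.** The optimal value in the reduction is either zero or at least one. So QCCP is strongly NP-hard and, unless $\mathrm{P}=\mathrm{NP}$, cannot be approximated within any factor in polynomial time, even for weights in $\{0,1\}$ (compare [3,7]).

**Remark 3.3.** Some authors, e.g. [3], allow cycles of length two. If (1) is also applied to the triples $(u,v,u)$, the proof holds word for word in that setting.

### 3.2. Symmetric weights

The same idea works if the direction of a cycle does not affect its cost.

**Theorem 3.4.** *Theorem 3.1 remains true if the weights are also required to be symmetric.*

**Proof.** Let again $V:=X\cup Y\cup Z$. Set $c_q(u,v,w):=0$ if both of the following conditions hold, and $c_q(u,v,w):=1$ otherwise:

- the nodes $u,v,w$ lie in three different sets among $X,Y,Z$;
- if $v\in Y$, then $(u,v,w)\in M$ or $(w,v,u)\in M$.

These weights are symmetric, and the triangles of a perfect matching form a cover of cost zero.

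Conversely, consider a cover of cost zero. By the first condition, each cycle visits the three sets periodically, in the order $X,Y,Z$ or in the order $Z,Y,X$. Reverse the cycles of the second kind, which does not change the cost. Now $p(y)\in X$ and $s(y)\in Z$ for all $y\in Y$, so the second condition gives (2). As before, the triples in (2) form a perfect matching. □

## 4. Summary

We have shown that an instance of 3DM becomes an instance of QCCP on the same ground set once each node of $Y$ is required to lie in the middle of a listed triple. This proves Theorem 4.1 of [6] in full. The reduction does not give the finer results for angular costs [1] or for two-colour reload costs on graphs of bounded degree [2], where the weights cannot be chosen freely.

## Appendix

The following proof assumes only the NP-completeness of SAT [8], as does the proof in [6]. It borrows two ideas. Variables are represented by cycles, as in [6], and a variable uses up all copies of its false literal, as in the standard reduction from 3SAT to 3DM [8, Chapter 3]. It has about twice as many nodes as the construction in [6], but it needs neither detours nor a classification of the cycles of cost zero.

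**Second proof of Theorem 3.1.** Membership in NP was shown above. Let a SAT instance have variables $x_1,\dots,x_r$ and clauses $C_1,\dots,C_m$. By adding unused variables and repeating a clause we may assume $r,m\ge2$.

Take a node $a_i$ for each variable $x_i$, a node $b_j$ for each clause $C_j$, and nodes $\ell^1,\dots,\ell^m$ for each of the $2r$ literals $\ell$. Write $\ell^0:=a_i$ if $\ell\in\{x_i,\neg x_i\}$. We impose three rules on a cycle cover:

1. The successor of $a_i$ is $\ell^1$ for some $\ell\in\{x_i,\neg x_i\}$.
2. The successor of $b_j$ is $\ell^j$ for some $\ell\in C_j$.
3. If $1\le j<m$ and the predecessor of $\ell^j$ is $\ell^{j-1}$, then its successor is $\ell^{j+1}$.

Set $c_q(u,v,w):=1$ if a rule is violated at $v$ when $p(v)=u$ and $s(v)=w$, and $c_q(u,v,w):=0$ otherwise. This takes polynomial time, and a cover has cost zero if and only if it obeys the rules.

- Let a satisfying assignment be given. For each false literal $\ell$ take the cycle $(\ell^0,\ell^1,\dots,\ell^m,\ell^0)$. For each $j\in\{1,\dots,m\}$ take a cycle through $b_j$ and the $r$ nodes $\ell^j$ with $\ell$ true, in which $b_j$ is followed by the node of a true literal of $C_j$. These cycles have at least three nodes each, form a cover, and obey Rules 1 and 2. Rule 3 holds on the cycles of the first kind, and its premise never occurs on those of the second kind.

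- Let a cover obey the rules. By Rule 1, each variable has exactly one literal $\ell$ with $s(\ell^0)=\ell^1$. Make this literal false and its negation true. By Rule 3 and induction, every false literal $\ell$ satisfies $p(\ell^j)=\ell^{j-1}$ for $j=1,\dots,m$. By Rule 2, each clause $C_j$ contains a literal $\ell$ with $p(\ell^j)=b_j\ne\ell^{j-1}$. This literal is therefore true, so all clauses are satisfied. □
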